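# Channel-Independent Convergence Rates for Computing the LM Rate

Claude

*Autonomous unpublished manuscript*

**Abstract.** The LM rate is a standard achievable rate under mismatched decoding. Wu et al. compute it by a Sinkhorn-type algorithm and prove a sub-linear error bound. Their bound needs a finite output alphabet, a symmetric metric and a finite optimal multiplier, and its constant is unbounded over instances of a given size. We prove a bound that depends on the input distribution alone. Once the metric is replaced by an equivalent reduced cost of optimal transport (OT), the algorithm with exact multiplier updates has error

$$O\Big(\frac{M^2}{\ell}\log^2\Big(1+\frac{\ell}{M^2}\Big)+\frac{H(X)^2\log\ell}{\ell\,\min_xP_X(x)}\Big)$$

after $\ell\ge M^2$ iterations. This holds for every channel with $M$ inputs, every output alphabet and every integrable metric, whether or not an optimal multiplier exists. For uniform inputs and $M\ge3$ we prove a matching lower bound, so the worst-case iteration complexity is $\Theta(M^2\varepsilon^{-1}\log^2(1/\varepsilon))$. We also show that a cutting-plane method needs only $O(M\log(M/\varepsilon))$ passes over the data on every instance.

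## I. Introduction

The Shannon capacity of a channel with $M$ inputs can be computed with a guarantee that does not depend on the channel: the Blahut–Arimoto algorithm has error at most $(\log M)/\ell$ after $\ell$ iterations [1]. When the receiver uses a prescribed decoding metric, a basic achievable rate is the LM rate [2]. This paper gives a guarantee of the same kind for the LM rate.

Ye et al. [3] and Wu et al. [4] wrote the LM rate as an entropic OT problem with one extra constraint. Their algorithm alternates the two Sinkhorn scalings with an update of the multiplier $\lambda$ of that constraint. The proof of their main theorem [4, Thm. 2] bounds the dual error by

$$e^\ell\le 8S_0^2(1+L_\lambda)/\ell. \tag{1}$$

The constants involve the largest value of the metric, the smallest output probability, and the largest multiplier visited, for which no explicit estimate is given. Thus (1) gives no iteration count in advance. For a Gaussian channel it also degenerates as the truncation of the output is removed.

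Related results also have instance-dependent constants. Tang et al. [5] prove a sub-linear rate for constrained entropic OT. Carlier et al. [6] prove linear convergence of SISTA, a scheme with the same three phases, on finite alphabets with positive data. Linear rates for other constrained OT problems appear in [7], [8]. The polynomial bounds of [9], [10] concern two-block iterations and depend on the size of the cost. For a fixed kernel without a dual optimizer, Wang [11] obtains a dual error $O(\ell^{-1}\log^2\ell)$, with constants depending on the cost and on subset sums of the marginals. The sharp rate for each fixed kernel and marginals is given in [12].

Our contributions are as follows.

- Theorem 1 replaces (1) by an explicit bound for arbitrary output alphabets, without symmetry. It covers both multiplier updates of [4]. With the exact update and a reduced metric, the bound depends only on $P_X$ and needs no optimal multiplier.
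- Theorem 2 shows that for uniform inputs this bound is sharp in both $M$ and $\ell$, including the squared logarithm.
- Corollary 2 gives a channel-independent linear rate for a cutting-plane method.

The main difficulty is to control the iterates. The analyses in [10], [11] use non-expansiveness of one fixed Sinkhorn map, whereas here the kernel changes at every iteration. We treat the output scaling as a perturbed gradient step in $L^2(P_Y)$. We then apply the usual squared-distance argument for gradient methods and bound all perturbations by the decrease of the objective.

Several ingredients have precedents. Linial et al. [13] solve an assignment problem before scaling a matrix. Near-optimal scalings of logarithmic size appear in [14] and are used as comparison points in [11]. Shrinking the gaps between sorted scaling variables is used in [15].

Section II fixes notation, Section III reduces the metric, and Section IV states the algorithm. Section V contains the convergence results, and Section VI concludes. The lemmas and propositions are proved in the Appendix.

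## II. Preliminary

### A. Notations

Logarithms are natural. The input alphabet is $\{1,\dots,M\}$ with $M\ge2$, and the input distribution $p$ is positive. We write $p_*=\min_ip_i$ and $H=-\sum_ip_i\log p_i$. The output distribution $\nu$ is a probability measure on an arbitrary measurable space. All integrals are against $\nu$, and $\|\cdot\|$ is the norm of $L^2(\nu)$. Statements about functions of $y$ hold $\nu$-almost everywhere. We write $\operatorname{osc}$ for supremum minus infimum, use $\infty\cdot0=0$, and set

$$\chi(t)=t-1-\log t\ge0.$$

### B. LM Rate

A coupling is a family $q=(q_i(y))$ with $q_i\ge0$, $\sum_iq_i=1$ and $\int q_i=p_i$. Let $\Pi$ be the set of couplings, and let $w\in\Pi$ be the posterior distribution of the input under the true channel. The metric consists of integrable functions $d_i\ge0$. With $\langle q,d\rangle=\sum_i\int q_id_i$ and $T=\langle w,d\rangle$,

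$$I_{\rm LM}=\min\Big\{H+\sum_i\int q_i\log q_i:\ q\in\Pi,\ \langle q,d\rangle\le T\Big\}.$$

For $a\in\mathbb R^M$ and $\lambda\ge0$, define

$$v_{a,\lambda}=\log\sum_i\mathrm e^{a_i-\lambda d_i},\qquad f(a,\lambda)=\int v_{a,\lambda}-p^\top a+\lambda T,\qquad f^*=\inf f.$$

Note that $f(\log p,0)=H$. The usual dual form of the LM rate [2] is $I_{\rm LM}=H-f^*$. Appendix A recalls the proof for general output alphabets.

### C. Optimal Transport Theory

Let $T_{\min}=\min_{q\in\Pi}\langle q,d\rangle$, attained at $q^\circ$, and put $\Delta=T-T_{\min}\ge0$. Kantorovich duality, also recalled in Appendix A, gives a potential $u\in\mathbb R^M$ with

$$T_{\min}=p^\top u-\int\max_k(u_k-d_k). \tag{2}$$

## III. The LM Rate in Reduced OT Formulation

Call a metric *reduced* if $T_{\min}=0$. Given any metric $d$, set

$$c_i=d_i-u_i+\max_k(u_k-d_k)\ge0. \tag{3}$$

By (2), $\langle q,c\rangle=\langle q,d\rangle-T_{\min}$ for every $q\in\Pi$. Hence $c$ is reduced and has the same LM rate as $d$. With $N$ outputs, computing $c$ requires one transportation problem, which takes $O(NM^2(\log N+M\log M))$ operations [16].

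To cover unreduced metrics as well, define

$$\omega=\operatorname*{ess\,sup}_y\min_id_i(y),\qquad \rho=\frac{\operatorname{osc}u+\omega}{\Delta}.$$

A reduced metric has $\omega=0$. For such a metric we take $u=0$ and $\rho=0$, even if $T=0$.

**Assumption 1.** Either $d$ is reduced, or $\Delta>0$ and $\omega<\infty$.

By (3), every instance is equivalent to one satisfying Assumption 1. The instances of [4] satisfy it without any change of metric. Indeed, there the alphabets are finite, the optimal coupling is positive, and $d$ is not of the form $x_i+b(y)$. If $\Delta=0$, positivity would force $c=0$, and $d$ would have that form.

Jensen's inequality gives $v_{a,\lambda}\ge\sum_iq_i^\circ(a_i-\lambda d_i)$, and (2) gives $T_{\min}\le\operatorname{osc}u+\omega$. Therefore

$$f(a,\lambda)\ge\lambda\Delta\ge0,\qquad T\le(1+\rho)\Delta. \tag{4}$$

## IV. The Sinkhorn-type Algorithm

For a bounded function $v$, put $q_i(a,v,\lambda)=\mathrm e^{a_i-v-\lambda d_i}$ and

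$$g(a,v,\lambda)=\sum_i\int q_i(a,v,\lambda)-1-p^\top a+\int v+\lambda T.$$

Up to an additive constant, this is the dual objective of [4], whose scalings are $\phi_i=\mathrm e^{a_i}$ and $\psi_j=P_Y(y_j)\mathrm e^{-v(y_j)}$. Its minimum over $v$ is $f(a,\lambda)$, attained at $v_{a,\lambda}$. This minimizer is bounded, since

$$\min_ia_i-\lambda\omega\le v_{a,\lambda}\le\log\sum_i\mathrm e^{a_i}. \tag{5}$$

**Algorithm 1.** Start from $a^0=\log p$, $v^0=0$, $\lambda^0=0$. For $\ell=0,1,\dots$, let $h_\ell(\lambda)=g(a^\ell,v^\ell,\lambda)$ and perform three steps.

1. Update the multiplier by one of the following rules, fixed throughout.
   - **(E)** $\lambda^{\ell+1}=\arg\min_{\lambda\ge0}h_\ell(\lambda)$.
   - **(G)** $\lambda^{\ell+1}=[\lambda^\ell-\tau h_\ell'(\lambda^\ell)]_+$. For this rule we require $\Delta>0$, bounded $d$, and $0<\tau\le1/(2\|d\|_\infty^2)$.
2. Set $a_i^{\ell+1}=\log p_i-\log\int\mathrm e^{-v^\ell-\lambda^{\ell+1}d_i}$.
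3. Set $v^{\ell+1}=v_{a^{\ell+1},\lambda^{\ell+1}}$.

This is the iteration of [4], started from the product distribution with a multiplier update. Rule (G) is the one analyzed there. Rule (E), a scalar root-finding step, is the one used in the experiments of [4, Sec. VI]. Under (E), terms containing $1/\tau$ are read as zero.

If $T>0$, rule (E) has a unique finite solution. If $T=0$, it sets $\lambda^{\ell+1}=\infty$, so that $\mathrm e^{-\lambda d_i}=\mathbf 1\{d_i=0\}$ and $\lambda T=0$. In that case $f(a,\lambda)$ decreases to $f(a,\infty)$, so allowing $\lambda=\infty$ does not change $f^*$.

The algorithm returns $H-f(a^\ell,\lambda^\ell)$, which falls short of $I_{\rm LM}$ by

$$e^\ell=f(a^\ell,\lambda^\ell)-f^*.$$

The error in [4] is measured after the multiplier update, and so lies between $e^{\ell+1}$ and $e^\ell$ by Lemma 2 below.

## V. Convergence of the Sinkhorn-type Algorithm

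Assumption 1 is in force throughout this section.

### A. Property of Near-Optimal Points

An optimal point may not exist. There is always a near-optimal point of controlled size.

**Lemma 1.** Let $0<\eta\le1$ and $R=(M-1)\log(1+1/\eta)+\rho H$. There is a point $(\bar a,\bar\lambda)$, with $\bar\lambda=\infty$ when $T=0$, such that

$$f(\bar a,\bar\lambda)\le f^*+\eta,\qquad \bar\lambda\Delta\le H,\qquad \operatorname{osc}\bar a\le R,\qquad |v_{\bar a,\bar\lambda}|\le R/2.$$

The proof is in Appendix B.

### B. Analysis of the Convergence Rate

Define

$$K=\frac{(1+\rho)H}{\sqrt{p_*}}+\frac{H}{\Delta\sqrt\tau},$$

where the second term is absent under (E).

**Theorem 1.** For every $\ell\ge M^2$, Algorithm 1 satisfies

$$e^\ell\le\frac{7M^2}{\ell}\log^2\Big(1+\frac{\ell}{M^2}\Big)+\frac{114K^2(1+\log\ell)}{\ell}. \tag{6}$$

For a reduced metric and rule (E), $K^2=H^2/p_*$, so the bound depends only on the input distribution.

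The proof uses three more lemmas. Lemma 2 computes the decrease in one iteration. Lemma 3 bounds the error by an inner product, and Lemma 4 shows that these inner products nearly telescope.

For iteration $\ell$, write

$$q'=q(a^\ell,v^\ell,\lambda^{\ell+1}),\qquad r_i=\int q_i',\qquad q_i''=\frac{p_i}{r_i}q_i',\qquad s=\sum_iq_i''.$$

Then $q''=q(a^{\ell+1},v^\ell,\lambda^{\ell+1})$, $\int s=1$ and $v^{\ell+1}=v^\ell+\log s$. Put $\delta_\ell=e^\ell-e^{\ell+1}$.

**Lemma 2.** The multiplier update does not increase $g$, and

$$\delta_\ell\ge\sum_ip_i\chi(r_i/p_i)+\int\chi(s). \tag{7}$$

Moreover, with $\gamma_\ell=\sqrt{2\delta_\ell/\tau}$ and $T>0$, either $|h_\ell'(\lambda^{\ell+1})|\le\gamma_\ell$, or $\lambda^{\ell+1}=0$ and $h_\ell'(0)\ge0$.

The proof is in Appendix C. Combining (7) with (4) and Pinsker's inequality gives

$$f(a^\ell,\lambda^\ell)\le H,\qquad\lambda^\ell\Delta\le H,\qquad\sum_\ell\delta_\ell\le H,\qquad\int|1-s|\le\sqrt{2\delta_\ell}. \tag{8}$$

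Given a comparison point $(\bar a,\bar\lambda)$, with $\bar\lambda=\infty$ when $T=0$, set

$$\bar v=v_{\bar a,\bar\lambda},\qquad z^\ell=v^\ell-\bar v,\qquad J_\ell=\int(1-s)z^\ell.$$

**Lemma 3.** If $\delta_\ell\le p_*/6$, then for any comparison point

$$f(a^{\ell+1},\lambda^{\ell+1})-f(\bar a,\bar\lambda)\le J_\ell+3|\lambda^{\ell+1}-\bar\lambda|\Big(\frac{T}{\sqrt{p_*}}+\frac1{\sqrt\tau}\Big)\sqrt{\delta_\ell}, \tag{9}$$

where the last term is absent if $T=0$. For the point of Lemma 1 and every $\ell\ge0$,

$$e^{\ell+1}\le\eta+J_\ell+5K\sqrt{\delta_\ell}+2R\delta_\ell/\sqrt{p_*}. \tag{10}$$

**Lemma 4.** For the point of Lemma 1 and every $\ell\ge0$,

$$J_\ell\le\frac{\|z^\ell\|^2-\|z^{\ell+1}\|^2}{2}+\delta_\ell\Big(1+2R+\frac H{p_*}+\frac{\max\{\|z^\ell\|,\|z^{\ell+1}\|\}}{\sqrt{p_*}}\Big). \tag{11}$$

These lemmas are proved in Appendices D and E.

*Proof of Theorem 1.* Fix $L\ge M^2$ and apply Lemma 1 with $\eta=M^2/L$. Put

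$$E=\sum_{\ell=1}^Le^\ell,\qquad Z=\max_{0\le\ell\le L}\|z^\ell\|,\qquad \mathcal L=1+\log L.$$

Summation by parts gives

$$\sum_{\ell=0}^{L-1}(\ell+1)\delta_\ell=\sum_{\ell=0}^{L-1}e^\ell-Le^L\le H+E.$$

By the Cauchy–Schwarz inequality, $\sum_{\ell<L}\sqrt{\delta_\ell}\le\sqrt{\mathcal L(H+E)}$.

Insert (11) into (10) and sum over $0\le\ell<n$, where $0\le n\le L$. We use $\|z^0\|\le R/2$, $\sum\delta_\ell\le H$ and $H/\sqrt{p_*}\le K$. Since $R\ge\log2>1/2$, we also have $H(1+2R)\le4RK$. The result is

$$\sum_{\ell=1}^ne^\ell+\frac{\|z^n\|^2}{2}\le A:=\frac{R^2}{8}+L\eta+6RK+K^2+KZ+5K\sqrt{\mathcal L(H+E)}.$$

Hence $E\le A$ and $Z^2\le2A$. It follows that

$$KZ\le\frac A4+2K^2,\qquad5K\sqrt{\mathcal L(H+E)}\le\frac{H+A}{4}+25K^2\mathcal L.$$

Substitute these into the definition of $A$, and use $H\le2RK$ and $13RK\le\frac34R^2+57K^2$:

$$A\le\frac{R^2}4+2L\eta+13RK+56K^2\mathcal L\le R^2+2M^2+113K^2\mathcal L.$$

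Since $p_*\le1/2$, we have $2\rho^2H^2\le K^2$, and so $R^2\le2M^2\log^2(1+L/M^2)+K^2$. Also $2\le5\log^2(1+L/M^2)$. The errors are nonincreasing, so $Le^L\le E\le A$, which proves (6). ∎

**Remark 1.** Without the reduction, no bound tending to zero can depend on $p$ alone. Take uniform input on the binary symmetric channel with crossover probability $1/4$. Let $d_1\equiv0$, $d_2(1)=1+\zeta$ and $d_2(2)=1$. A coupling with crossover probability $x$ costs $(1+\zeta x)/2$, so $I_{\rm LM}=I(X;Y)>0.13$ for every $\zeta>0$. At $\zeta=0$ the starting point is a fixed point, and each step is continuous in $\zeta$. Hence $e^\ell\to I(X;Y)$ as $\zeta\downarrow0$, for every fixed $\ell$.

On a fixed instance with $\Delta>0$, the convergence is eventually faster than (6). The next statement extends to unbounded metrics the kind of linear rate proved in [6].

**Proposition 1.** If $\Delta>0$, then $f$ attains its minimum, and $e^\ell\le C\kappa^\ell$ for some instance-dependent $C<\infty$ and $\kappa<1$.

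The proof is in Appendix F. Under (E), Theorem 1 and Proposition 1 apply to the Gaussian examples of [4] without truncation or discretization. It suffices to subtract $\min_id_i(y)$ from the metric, which makes $\omega=0$.

### C. Sharpness of the Convergence Rate

**Theorem 2.** Let $M\ge3$, let $p$ be uniform, and let $\ell\ge M^2$. There are a channel with $M+1$ outputs and a reduced $\{0,1\}$-valued metric for which Algorithm 1 with rule (E) has

$$e^\ell>10^{-4}\,\frac{M^2}{\ell}\log^2\Big(1+\frac{\ell}{M^2}\Big). \tag{12}$$

The channel can be chosen with positive transition probabilities and a finite optimal multiplier.

*Proof.* The inputs form a chain with one weak link. A small error requires the potentials on the two halves of the chain to be far apart, but the weak link lets them separate only slowly.

*The instance.* Let $m=\lfloor M/2\rfloor$ and $0<\theta<1$, and take outputs $0,1,\dots,M$. An input $i\ne m+1$ produces output $i$. Input $m+1$ produces output $m+1$ with probability $\theta$, and output $0$ otherwise. Set

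$$d_1(1)=d_{m+1}(0)=0,\qquad d_{j-1}(j)=d_j(j)=0\quad(2\le j\le M),$$

and let all other entries be $1$. Then $T=0$, so $d$ is reduced. With $x_j=a_j-a_{j-1}$ for $2\le j\le M$,

$$Mf(a,\infty)=\theta\log(1+\mathrm e^{-x_{m+1}})+\sum_{j\ne m+1}\log(1+\mathrm e^{-x_j}).$$

In particular $f^*=0$.

*A small error requires separation.* Define

$$\Gamma(a)=\frac1{M-m}\sum_{i>m}a_i-\frac1m\sum_{i\le m}a_i=\sum_{j=2}^M\pi_jx_j.$$

Here $\pi_j=(j-1)/m$ for $j\le m$, and $\pi_j=(M-j+1)/(M-m)$ for $j>m$. Thus $0<\pi_j\le1$, $\pi_{m+1}=1$ and $\sum_{j\ne m+1}\pi_j=(M-2)/2$.

The Gibbs variational formula gives $\log(1+\mathrm e^{-x})\ge t\log(1/t)-tx$ for $0<t\le1$. Apply it with $t=1$ for $j=m+1$, and with $t=\theta\pi_j$ otherwise. This yields

$$Mf(a,\infty)\ge\theta\Big(\frac{M-2}{2}\log\frac1\theta-\Gamma(a)\Big). \tag{13}$$

*Separation is slow.* The first iteration gives $a_i^1=-\log(M\nu\{d_i=0\})\in[-\log2,0]$. Hence $\Gamma(a^1)\le\log2$ and $e^1\le\log3$.

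In an iteration $k\ge1$ the multiplier does not change, so $\sum_iq_i'=1$. Only output $m+1$, of mass $\theta/M$, is shared by the two halves. Therefore

$$\sum_{i\le m}(Mr_i-1)=\sum_{i>m}(1-Mr_i)\in[0,\theta].$$

We have $a_i^{k+1}-a_i^k=1-Mr_i+\chi(Mr_i)$. By (7), $m\ge M/3$ and $M-m\ge M/2$,

$$\Gamma(a^{k+1})-\Gamma(a^k)\le\frac\theta{M-m}+\frac\theta m+2\delta_k\le\frac{5\theta}M+2\delta_k.$$

Summing gives $\Gamma(a^\ell)\le\log18+5\theta\ell/M\le3+5\theta\ell/M$.

*Choice of $\theta$.* With $n=\ell/M^2$ and $M\ge3$, inequality (13) now gives

$$e^\ell\ge\theta\Big(\frac16\log\frac1\theta-1-5\theta n\Big).$$

Take $\theta=\mathrm e^{-6}n^{-1}\log(1+n)$. Since $\log(1+n)\le n/\sqrt{1+n}$, we have $\log(1/\theta)\ge6+\frac12\log(1+n)$. Hence

$$e^\ell\ge\mathrm e^{-6}\Big(\frac1{12}-5\mathrm e^{-6}\Big)\frac{\log^2(1+n)}n,$$

and the constant exceeds $10^{-4}$.

*A positive channel.* Replace $w_i$ by $(1-\zeta)w_i+\zeta p_i$. This leaves $p$, $\nu$ and $d$ unchanged and makes all transition probabilities positive. The new threshold satisfies $0<T_\zeta\to0$ as $\zeta\downarrow0$. By Proposition 1, a finite optimal multiplier exists.

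Rule (E) now reads

$$\mathrm e^{-\lambda^{k+1}}=\min\{1,T_\zeta/B_k\},\qquad B_k=\sum_i\int_{\{d_i=1\}}\mathrm e^{a_i^k-v^k}.$$

Suppose $(a^k,v^k)$ converges to the unperturbed iterate as $\zeta\downarrow0$. Then $B_k$ has a positive limit, so $\lambda^{k+1}\to\infty$ and $\lambda^{k+1}T_\zeta\to0$. The next iterate and its objective value therefore converge as well. By induction this holds up to iteration $\ell$.

Finally, $0\le f_\zeta^*\le f(a,\lambda)+\lambda T_\zeta$ for every finite $(a,\lambda)$, where $f$ is the unperturbed objective. So $f_\zeta^*\to0$, and the strict inequality (12) persists for small $\zeta$. ∎

**Corollary 1.** For uniform input, $M\ge3$, $\ell\ge M^2$ and rule (E), the supremum of $e^\ell$ over all channels and reduced metrics is

$$\Theta\Big(\frac{M^2}{\ell}\log^2\Big(1+\frac\ell{M^2}\Big)\Big),$$

with absolute constants. For $\varepsilon$ below an absolute constant, the worst-case number of iterations is $\Theta(M^2\varepsilon^{-1}\log^2(1/\varepsilon))$.

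*Proof.* Here $K^2=M\log^2M$. With $n=\ell/M^2$, we have $1+\log\ell\le(1+2\log M)(1+\log n)$. Since $(1+2\log M)\log^2M=O(M)$, the second term of (6) is at most a constant times the first. Theorem 2 gives the lower bound. The iteration count follows by taking $n$ to be a large or a small constant times $\varepsilon^{-1}\log^2(1/\varepsilon)$. ∎

### D. A Channel-Independent Linear Rate

Theorem 2 rules out a channel-independent linear rate for Algorithm 1. Lemma 1 yields one for a different method.

We use Vaidya's cutting-plane method [17], [18, Sec. 2.3]. For a continuous convex function on a box in $\mathbb R^n$ with values in $[0,B]$, it finds an $\varepsilon$-minimizer using $O(n\log(nB/\varepsilon))$ evaluations of the function and a subgradient. It performs $O(n^3)$ further operations per evaluation.

**Corollary 2.** For every input distribution, channel, reduced metric and $0<\varepsilon\le1$, the LM rate can be computed within $\varepsilon$ from $O(M\log(M/\varepsilon))$ evaluations of $f$ and $\nabla f$.

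*Proof.* Apply Lemma 1 with $\eta=\varepsilon/2$. Adding a constant to $a$ does not change $f$. So if $T>0$, the box $[0,R]^M\times[0,H/T]$ contains a point with $f\le f^*+\varepsilon/2$. On this box, (4) and (5) give $0\le f\le R+2\log M$. Apply Vaidya's method with accuracy $\varepsilon/2$. If $T=0$, do the same with $f(\cdot,\infty)$ on $[0,R]^M$. ∎

With $N$ outputs, one evaluation costs $O(MN)$ arithmetic operations, exponentials and logarithms, the same as a Sinkhorn sweep. Including the reduction (3), the total operation count depends only on $M$, $N$ and $\varepsilon$.

## VI. Conclusion

After one unregularized OT computation, the Sinkhorn-type algorithm with exact multiplier updates admits an error bound that depends only on the input distribution. For uniform inputs with $M\ge3$ the bound is sharp up to absolute constants. The same reduction gives a channel-independent linear rate by cutting planes. We do not know whether the factor $1/p_*$ in the lower-order term of (6) is necessary.

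## Appendix: Proofs

### A. The Two Duality Formulas

The set $\mathcal K=\{q\ge0:\sum_iq_i=1\}$ is convex and weakly compact in $L^2(\nu)^M$. On it, $\langle q,d\rangle$ and $\sum_i\int q_i\log q_i$ are convex and norm continuous, hence weakly lower semicontinuous. In particular, the minima defining $I_{\rm LM}$ and $T_{\min}$ are attained. Pointwise maximization gives

$$f(a,\lambda)=\max_{q\in\mathcal K}\Big\{-\sum_i\int q_i\log q_i+\sum_ia_i\Big(\int q_i-p_i\Big)+\lambda(T-\langle q,d\rangle)\Big\},$$

$$\Phi(u):=\int\max_k(u_k-d_k)-p^\top u=\max_{q\in\mathcal K}\Big\{\sum_iu_i\Big(\int q_i-p_i\Big)-\langle q,d\rangle\Big\}.$$

Sion's minimax theorem yields $f^*=H-I_{\rm LM}$ and $\inf\Phi=-T_{\min}$. The function $\Phi$ is continuous and unchanged by adding a constant to $u$. It also satisfies $\Phi(u)\ge p_*\operatorname{osc}u-\max_i\int d_i$. Its infimum is therefore attained, which gives (2). ∎

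### B. Proof of Lemma 1

Let $f_c$ be the dual function of the metric (3), whose threshold is $\Delta$. By (2), $f_c(a,\lambda)=f(a+\lambda u,\lambda)$. Choose $(a,\bar\lambda)$ with

$$f_c(a,\bar\lambda)\le\min\{H,\ f^*+\eta-\log(1+\eta)\}.$$

Then $\bar\lambda\Delta\le H$ by (4). If $T=0$, we may take $\bar\lambda=\infty$.

Relabel the inputs so that $a_1\le\dots\le a_M$. Set $b_1=a_1$ and

$$b_{k+1}=\min\{b_k+a_{k+1}-a_k,\ \log(S_k/\eta)\},\qquad S_k=\sum_{j\le k}\mathrm e^{b_j}.$$

Then $0\le b_{k+1}-b_k\le a_{k+1}-a_k$ and $S_{k+1}\le(1+1/\eta)S_k$. Hence

$$\operatorname{osc}b\le\log S_M-b_1\le(M-1)\log(1+1/\eta). \tag{14}$$

Fix $i$. Let $k$ be the largest index below $i$ with $b_{k+1}=\log(S_k/\eta)$, or $k=0$ if there is none. For $j>k$ we have $b_j-b_i\le a_j-a_i$, with equality when $j\le i$. The remaining indices satisfy $\sum_{j\le k}\mathrm e^{b_j-b_i}\le\eta$. So at every $y$ with $c_i(y)=0$,

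$$\sum_j\mathrm e^{b_j-b_i-\bar\lambda c_j}\le\eta+\sum_j\mathrm e^{a_j-a_i-\bar\lambda c_j}\le(1+\eta)\sum_j\mathrm e^{a_j-a_i-\bar\lambda c_j},$$

because the term $j=i$ equals $1$. The coupling $q^\circ$ is concentrated on such pairs $(i,y)$. Taking logarithms and integrating against it gives

$$f_c(b,\bar\lambda)\le f_c(a,\bar\lambda)+\log(1+\eta)\le f^*+\eta.$$

Put $\bar a=b+\bar\lambda u$, and note that $\bar\lambda(\operatorname{osc}u+\omega)\le\rho H$. By (14), $\operatorname{osc}\bar a\le R$. By (5),

$$b_1+\bar\lambda(\min_iu_i-\omega)\le v_{\bar a,\bar\lambda}\le\log S_M+\bar\lambda\max_iu_i.$$

This interval has length at most $R$. Adding a constant to $\bar a$ centers it at zero without changing $f$. ∎

### C. Proof of Lemma 2

Direct substitution shows that step 2 lowers $g$ by $\sum_ip_i\chi(r_i/p_i)$ and step 3 lowers it by $\int\chi(s)$. Under (E), the remaining claims follow from the optimality of $\lambda^{\ell+1}$.

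Under (G), let $D=\|d\|_\infty$ and $\sigma=\lambda^{\ell+1}-\lambda^\ell$. Since $\sum_iq_i(a^\ell,v^\ell,\lambda^\ell)=1$, we have $|h_\ell'(\lambda^\ell)|\le D$ and $|\sigma|\le\tau D$. Between $\lambda^\ell$ and $\lambda^{\ell+1}$, therefore,

$$0\le h_\ell''\le D^2\mathrm e^{\tau D^2}\le1/\tau.$$

The projection gives $\sigma h_\ell'(\lambda^\ell)\le-\sigma^2/\tau$. So step 1 lowers $g$ by at least $\sigma^2/(2\tau)$. This proves (7) and shows that $|\sigma|/\tau\le\gamma_\ell$.

We can write $h_\ell'(\lambda^{\ell+1})=h_\ell'(\lambda^\ell)+\vartheta\sigma/\tau$ with $\vartheta\in[0,1]$. If $\lambda^{\ell+1}>0$, then $h_\ell'(\lambda^\ell)=-\sigma/\tau$, so $|h_\ell'(\lambda^{\ell+1})|\le\gamma_\ell$. If $\lambda^{\ell+1}=0$, then $h_\ell'(\lambda^\ell)\ge|\sigma|/\tau$, so $h_\ell'(0)\ge0$. ∎

### D. Proof of Lemma 3

Write $\lambda^+=\lambda^{\ell+1}$. At $(a^{\ell+1},v^\ell,\lambda^+)$, the gradient of $g$ in $a$ vanishes and the value of $g$ is at least $f(a^{\ell+1},\lambda^+)$. Convexity gives, for any $(\tilde a,\tilde v,\tilde\lambda)$ with $\tilde v$ bounded,

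$$f(a^{\ell+1},\lambda^+)-g(\tilde a,\tilde v,\tilde\lambda)\le\int(1-s)(v^\ell-\tilde v)+(\lambda^+-\tilde\lambda)(T-\langle q'',d\rangle). \tag{15}$$

If $T=0$, we use (15) only with $\tilde\lambda=\lambda^+=\infty$. Then the last term is absent, and (9) is immediate.

*Case 1: $\delta_\ell\le p_*/6$.* By (7), $\chi(r_i/p_i)\le1/6<\chi(1/2)$, so $r_i/p_i\ge1/2$. For $t\ge1$ we have $1-1/t\le\log t\le\sqrt{2\chi(t)}$. For $\frac12\le t\le1$ we have $1/t-1\le2(1-t)\le2\sqrt{2\chi(t)}$. Hence

$$|1-p_i/r_i|\le\min\{1,\ 3\sqrt{\delta_\ell/p_*}\}.$$

Let $T>0$ and $t_i=\int q_i'd_i$. Lemma 2 gives $\sum_it_i=T-h_\ell'(\lambda^+)\le T+\gamma_\ell$ and $(\lambda^+-\bar\lambda)h_\ell'(\lambda^+)\le\gamma_\ell|\lambda^+-\bar\lambda|$. Moreover,

$$T-\langle q'',d\rangle=h_\ell'(\lambda^+)+\sum_it_i(1-p_i/r_i).$$

So at $(\bar a,\bar v,\bar\lambda)$ the last term of (15) is at most $|\lambda^+-\bar\lambda|\,(2\gamma_\ell+3T\sqrt{\delta_\ell/p_*})$. This proves (9).

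For the point of Lemma 1, $|\lambda^+-\bar\lambda|\le H/\Delta$. By (4), the last term of (9) is then at most $3K\sqrt{\delta_\ell}$, and (10) follows.

*Case 2: $\delta_\ell>p_*/6$.* Apply (15) at $(\log p,0,\lambda^+)$, where $g\le H+\lambda^+T\le2(1+\rho)H$. Using $f^*\ge0$, $|\bar v|\le R/2$ and (8),

$$e^{\ell+1}\le2(1+\rho)H+J_\ell+\int(1-s)\bar v\le J_\ell+2(1+\rho)H+R\sqrt{\delta_\ell/2}.$$

Multiplying the last two terms by $\sqrt{6\delta_\ell/p_*}>1$ gives (10). ∎

### E. Proof of Lemma 4

We first bound $z^k$ from below. The functions $v^k-a_i^k+\lambda^kd_i$ are nonnegative, and

$$\sum_i\int w_i(v^k-a_i^k+\lambda^kd_i)=f(a^k,\lambda^k)\le H.$$

Thus $p_ia_i^k\ge\int w_iv^k-H$ for each $i$. Since $\|w_i\|^2\le p_i$, we have $\int w_iv^k\ge-\sqrt{p_i}\,\|z^k\|-p_iR/2$. Combining these with (5), $\lambda^k\omega\le\rho H\le R$ and $\bar v\le R/2$ gives

$$z^k\ge-2R-\frac H{p_*}-\frac{\|z^k\|}{\sqrt{p_*}}. \tag{16}$$

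Next let $t=\log s=z^{\ell+1}-z^\ell$ and $t_-=\max\{-t,0\}$. We have

$$t^2\le(2+t_-)\chi(s).$$

For $t\ge0$ this is $\mathrm e^t\ge1+t+t^2/2$. For $t=-x<0$ it is $\mathrm e^{-x}\ge(2-x)/(2+x)$. Since $s-1=t+\chi(s)$,

$$\begin{aligned}(1-s)z^\ell&=\frac{(z^\ell)^2-(z^{\ell+1})^2}{2}+\frac{t^2}2-\chi(s)z^\ell\\&\le\frac{(z^\ell)^2-(z^{\ell+1})^2}{2}+\chi(s)\big(1-\min\{z^\ell,z^{\ell+1}\}\big).\end{aligned}$$

Apply (16) with $k=\ell$ and $k=\ell+1$, integrate, and use $\int\chi(s)\le\delta_\ell$. ∎

### F. Proof of Proposition 1

Let $\mathcal S=\{(a,\lambda):p^\top a=0,\ \lambda\ge0,\ f\le H\}$. This convex set is compact, by (4) and the bound $f\ge p_*\operatorname{osc}a-\lambda\max_i\int d_i$. It therefore contains a minimizer $(a^*,\lambda^*)$. If $\lambda^*=0$, then $f^*=H$ and all errors vanish. Assume $\lambda^*>0$.

Let $Y_n=\{\max_id_i\le n\}$. The function $\int_{Y_n}v_{a,\lambda}$ is smooth. Its Hessian in a direction $(x,t)$ with $p^\top x=0$ is

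$$\int_{Y_n}\operatorname{Var}_i(x_i-td_i),$$

where the variance uses positive weights proportional to $\mathrm e^{a_i-\lambda d_i}$. The null space does not depend on $(a,\lambda)$ and decreases with $n$.

For a direction in all these null spaces, $x_i-td_i(y)$ is independent of $i$. If $t\ne0$, all couplings would have the same cost, contradicting $\Delta>0$. So $t=0$, and then $x=0$. Hence the null space is trivial for some $n$. The rest of $f$ is convex, so $f$ is strongly convex on $\mathcal S$, and

$$\operatorname{osc}(a^\ell-a^*)+|\lambda^\ell-\lambda^*|\le C_1\sqrt{e^\ell}.$$

By Theorem 1, $e^\ell\to0$. So for large $\ell$, $\lambda^\ell\ge\lambda^*/2$ and $\delta_\ell\le p_*/6$. The function $v_{a,\lambda}(y)$ is $1$-Lipschitz in $a$ for the maximum norm, and

$$|\partial_\lambda v_{a,\lambda}|\le\omega+M\mathrm e^{\operatorname{osc}a}/\lambda.$$

With $(a^*,\lambda^*)$ as the comparison point, we get $\operatorname{osc}z^\ell\le C_2\sqrt{e^\ell}$. Since $\int(1-s)=0$, inequalities (8) and (9) give $e^{\ell+1}\le C_3\sqrt{e^\ell\delta_\ell}$. Thus for every large $\ell$, either $e^{\ell+1}\le e^\ell/2$ or $\delta_\ell\ge e^\ell/(4C_3^2)$. This is geometric decay. ∎
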